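\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fQ}{\mathfrak Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf z}
\newcommand{\conv}{\operatorname{conv}}

\title{Minimax Rates for Robust Gaussian Mean Estimation\\ under Constraints: Every Covariance, Every Norm,\\ and Every Contamination Level below One Half}
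\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean in a star-shaped set is to be estimated from $N$ Gaussian observations, of which an adversary rewrites $k=\eps N<N/2$. Peng and Neykov found the minimax rate for isotropic noise and Euclidean loss, and left general covariances open. We show that for every positive definite covariance and every norm, the minimax squared risk satisfies
\[
 \fM\asymp \cR^2\Big(N-2k,\ 2+(N-2k)\,\eps^2\log\frac{e}{1-2\eps}\Big),
\]
where $\cR(p,u)$ is the best accuracy attainable with probability $1-e^{-u}$ from $p$ uncorrupted observations. The constants are universal, so no logarithm is lost as $\eps\downarrow0$ or as $\eps\uparrow1/2$. One estimator attains the rate for all $k$ at once. If $k$ is known and $N-2k\ge2$, the rate is also attainable without knowing the noise level. The formula contains the isotropic theorem. On an anisotropic cone it exceeds both the clean risk and the two-point contamination bound by a polynomial factor.
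\end{abstract}

\tableofcontents

\section{Introduction}

An adversary who inspects a sample and rewrites half of it can make its mean unidentifiable. Below this breakdown point one wants to know how much accuracy is lost, and how the loss interacts with prior knowledge of the mean. Peng and Neykov \cite{PN} answered this for noise $\cN(0,\sigma^2I_n)$, squared Euclidean loss and a star-shaped constraint of diameter $d$. For every contamination level $\eps<1/2$ they obtained the minimax rate
\begin{equation}\label{eq:PN}
 \Big(\delta_\eps^{*2}\vee\sigma^2\eps^2\log\frac e{1-2\eps}\Big)\wedge d^2,
\end{equation}
where $\delta^*_\eps$ is a local entropy radius. Their argument needs the loss and the noise to define the same geometry. In \cite[Section 3]{PN} they ask about a general known covariance, and about unknown $\sigma$. We answer the first question for all star-shaped sets and all norms. We answer the second except when $N=2k+1$.

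\subsection{Problem Setup}

\begin{definition}[Corrupted Gaussian Location Model]
Let $K\subseteq\R^n$ be star-shaped, that is, some $x^*\in K$ is joined to every point of $K$ by a segment in $K$. Let $\Sigma$ be positive definite, let $\mu\in K$, and draw $\tilde X_1,\dots,\tilde X_N$ independently from $\cN(\mu,\Sigma)$. An adversary $\mathcal C$ is a possibly randomized Borel map that changes at most $k<N/2$ of these vectors. It may depend on $\mu$ and on the estimator. We observe $X_{1:N}=\mathcal C(\tilde X_{1:N})$.
\end{definition}

Fix any norm $\|\cdot\|$ on $\R^n$. With $\hat\mu$ ranging over Borel functions of $X_{1:N}$, the minimax risk and minimax quantiles are
\[
 \fM:=\inf_{\hat\mu}\sup_{\mu\in K,\,\mathcal C}\E\|\hat\mu-\mu\|^2,\qquad
 \fQ(k,u):=\inf\Big\{r:\exists\hat\mu,\ \sup_{\mu\in K,\,\mathcal C}\Pp(\|\hat\mu-\mu\|>r)\le e^{-u}\Big\}.
\]
Our benchmark has one observation and no adversary. For $p>0$, $u\ge1$ and $Y\sim\cN(\mu,\Sigma/p)$, put
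\[
 \cR(p,u):=\inf\Big\{r:\exists\check\mu,\ \sup_{\mu\in K}\Pp(\|\check\mu(Y)-\mu\|>r)\le e^{-u}\Big\}.
\]
Here $\check\mu$ may be randomized. By sufficiency, for integer $p$ the observation $Y$ is equivalent to $p$ clean observations.

\subsection{Notation}

Throughout,
\[
 \eps:=k/N,\qquad m:=N-2k,\qquad \tau^2:=\eps^2\log\frac e{1-2\eps},\qquad u_k:=2+m\tau^2.
\]
The loss is $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm, to which all Lipschitz constants refer. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise, and $c,C,c_i,C_i$ are positive universal constants. We write $Z$ for a standard Gaussian vector, $\Phi$ for the standard normal distribution function, $x_S=(x_i)_{i\in S}$, and $d_H(x,x')=\#\{i:x_i\ne x_i'\}$. A \emph{subsample} is $\tilde X_S$ with $S\subseteq[N]=\{1,\dots,N\}$ and $|S|=m$.

Let $\fM_0(m)$ be the minimax risk from $m$ clean observations. The modulus of continuity of $A\subseteq\R^n$ is
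\[
 \omega_A(t):=\sup\{\|\mu-\nu\|:\mu,\nu\in A,\ |\Sigma^{-1/2}(\mu-\nu)|\le t\}.
\]
In \eqref{eq:PN}, $\delta^*_\eps=\sup\{r:mr^2/\sigma^2\le\log M^{\rm loc}(r,c)\}$. Here $c$ is a large constant and $M^{\rm loc}(r,c)$ is the largest size of an $(r/c)$-separated subset of $K$ inside a Euclidean ball of radius $r$ centered in $K$.

\subsection{Related Work}

Local entropy rates were proved for convex sets without corruption by Neykov \cite{Ney}, and for star-shaped sets with $\eps$ bounded away from $1/2$ by Prasadan and Neykov \cite{PrN}. The extension \eqref{eq:PN}, with its effective sample size $N-2k$, is due to \cite{PN}. The role of the modulus of continuity under Huber contamination was developed by Chen, Gao and Ren \cite{CGR}.

For anisotropic noise, Minasyan and Zhivotovskiy \cite{MZ} treat an unconstrained mean and small $\eps$. The closest work is by Hammami \cite{Ham}, who takes up the same question from \cite{PN}. Theorem 8.1 there gives the Euclidean rate, for all $k<N/2$, when $K$ is a Euclidean ball in a known affine subspace. For general star-shaped sets that paper gives modulus and packing lower bounds, and for compact sets a covering upper bound. These need not match.

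Minimax quantiles are studied systematically by Ma, Verchand and Samworth \cite{MVS}. That robustness implies high confidence, by concentration in Hamming distance, is known; see Cherapanamjeri and Lee \cite{CL}. We use that argument away from the breakdown point. For robust Gaussian mean testing, Narayanan \cite{Nar} and Canonne et al.\ \cite{CHLLN} found, up to logarithms, a term that mixes dimension and contamination. Our cone example is built on their phenomenon.

\subsection{Contributions and Organization}

We determine how much confidence a given corruption budget is worth, up to universal constants and in both directions. The main new tool is a cascade of clipping steps. It replaces any bounded Lipschitz function of a Gaussian sample mean by a statistic with nearly the same expectation and nearly bounded differences. This gives the sharp upper bound for small $\eps$. Near the breakdown point the difficulty lies in the lower bound, for which we prove a covering inequality for product measures.

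Section \ref{sec:main} states the results and explains the two bounds, and Section \ref{sec:disc} lists what remains open. Appendix \ref{app:prop} collects basic facts and Appendix \ref{app:ex} treats the examples. Appendix \ref{app:lower} proves the lower bound, and Appendices \ref{app:clip}--\ref{app:scale} prove the upper bounds.

\section{Main Results}\label{sec:main}

\begin{theorem}[Minimax Rate]\label{thm:main}
For every star-shaped $K$, bounded or not, every positive definite $\Sigma$, every norm and every $0\le k<N/2$,
\begin{equation}\label{eq:main}
 \fM\asymp\cR^2(m,\,2+m\tau^2).
\end{equation}
The upper bound is attained by an estimator that does not depend on $k$. Moreover,
\begin{equation}\label{eq:quant}
 \fQ(k,u)\asymp\cR(m,\,u+m\tau^2)\qquad\text{for every }u\ge2.
\end{equation}
\end{theorem}

Corruption therefore reduces the sample size to $N-2k$ and raises the confidence exponent by $m\tau^2$. This increase has order $k^2/N$ for $\eps\le1/4$, and order $\log\binom Nm$ for $\eps\ge1/4$.

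\begin{theorem}[Unknown Noise Level]\label{thm:scale}
Let $N-2k\ge2$. There is an estimator depending only on $K,\Sigma,N,k$ and the norm with the following property. For every $\sigma>0$, its worst-case risk under covariance $\sigma^2\Sigma$ is at most a universal constant times the minimax risk with $\sigma$ known.
\end{theorem}

When convexifying $K$ has little effect on its modulus, \eqref{eq:main} splits into two terms.

\begin{proposition}\label{prop:two}
If $\omega_{\conv K}(t)\le\kappa\,\omega_K(t)$ for all $t>0$, then, with constants depending only on $\kappa$,
\begin{equation}\label{eq:two}
 \fM\asymp\fM_0(N-2k)\vee\omega_K^2(\tau).
\end{equation}
\end{proposition}

Convex sets have $\kappa=1$. For $\Sigma=\sigma^2I_n$ and Euclidean loss, every star-shaped set has $\kappa=3$. Indeed, segments from the center give
\[
 \sigma t\wedge d/3\le\omega_K(t)\le\omega_{\conv K}(t)\le\sigma t\wedge d.
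\]
In that setting $\fM_0(m)\asymp\delta_\eps^{*2}\wedge d^2$, by \cite[Theorems 3.10 and 5.9]{PrN} with $m$ observations and no corruption. So \eqref{eq:two} recovers \eqref{eq:PN}.

\subsection{Examples}

\paragraph{Unconstrained Case} For $K=\R^n$ and any norm,
\[
 \fM\asymp\frac{\E\|\Sigma^{1/2}Z\|^2}{N-2k}\vee\tau^2\sup_{|v|=1}\|\Sigma^{1/2}v\|^2.
\]

\paragraph{Inverse Problem} Let $K=\{\mu:\sum_ii^{2\beta}\mu_i^2\le1\}$ and $\Sigma=\operatorname{diag}(i^{2\gamma})$, with $\beta,\gamma>0$ and Euclidean loss. For $n$ large enough in terms of $N,\beta,\gamma$, and with constants depending on $\beta,\gamma$,
\[
 \fM\asymp(N-2k)^{-\frac{2\beta}{2\beta+2\gamma+1}}\vee(\tau\wedge1)^{\frac{2\beta}{\beta+\gamma}}.
\]

\paragraph{Anisotropic Cone} Let $n=D+1$, $K=\{(\theta,\sqrt D\,|\theta|):\theta\in\R^D\}$ and $\Sigma=\operatorname{diag}(I_D,D^2)$, with Euclidean loss. Then
\begin{equation}\label{eq:cone}
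 \fM\asymp D\Big(\frac{\sqrt D}m+\tau\sqrt{\frac Dm}+\tau^2\Big),\qquad
 \fM_0(m)\asymp\frac{D^{3/2}}m,\qquad\omega_K^2(\tau)\asymp D\tau^2.
\end{equation}
For $\eps=1/4$ and $D=N^2$, the risk exceeds the right side of \eqref{eq:two} by a factor of order $D^{1/4}$. Thus the two-term form of \eqref{eq:PN} does not extend to general covariances.

\subsection{Lower Bound}

We convert a robust estimator into a very reliable estimator that uses only $O(m)$ clean points. When $m\ll N$, the new estimator accepts $\nu$ if two thirds of its points can be completed to an $N$-sample all of whose corruptions are mapped near $\nu$. The next lemma shows that such a completion almost always exists for the true mean. Its proof uses Talagrand's induction method \cite{Tal}, and its statement is close in spirit to the spread lemma of \cite{ALWZ}.

\begin{lemma}[Covering by Blocks]\label{lem:cover}
There is a universal integer $b_0\ge2$ with the following property. Let $b\ge b_0$, and let $(V_{ij})_{i\le q,\,j\le b}$ be independent with a common law $P$ on $\R^n$. For compact $W\subseteq(\R^n)^q$, put
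\[
 \mathcal D(W):=\min_{y\in W}\#\big\{i:y_i\notin\{V_{i1},\dots,V_{ib}\}\big\}.
\]
Then $\E e^{\mathcal D(W)}\le e^{q/12}P^{q}(W)^{-2/\log b}$.
\end{lemma}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For $u\ge2$ we have $\fQ(k,u)\gtrsim\cR(m,u+m\tau^2)$. Consequently $\fM\gtrsim\cR^2(m,u_k)$.
\end{theorem}

\subsection{Upper Bound}

Take $\Sigma=I_n$, which is no restriction because the norm is arbitrary. Two index sets of size $N-k$ share at least $m$ indices. It therefore suffices to find acceptance regions that contain \emph{all} subsamples with high probability.

A direct union bound requires the confidence exponent $\log\binom Nm$. For small $\eps$ this has order $N\eps\log(1/\eps)$. Smoothing the statistic improves it to $N\eps^2\log(1/\eps)$. The remaining logarithm appears because deleting the $k$ most extreme points moves a mean by $\eps\sqrt{\log(1/\eps)}$. The following lemma removes it.

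\begin{lemma}[Clipping Cascade]\label{lem:clip}
Let $M$ be a power of two, $J\ge1$ an integer and $\alpha\ge1$, with $4^J\alpha\le M\le m/2$. There is a map $\cT$ from the $M$-Lipschitz functions $f:\R^n\to[-\alpha,\alpha]$ to the permutation-invariant functions on $(\R^n)^m$ such that:
\begin{itemize}
\item[(i)] $\cT(-f)=-\cT f$, and $f\le g$ implies $\cT f\le\cT g$;
\item[(ii)] if $x$ and $x'$ differ only in entry $i$, then
\[
 |\cT f(x)-\cT f(x')|\le|x_i-x_i'|\wedge\big(256+4^{-J}|x_i-x_i'|\big);
\]
\item[(iii)] for every $\mu\in\R^n$, $\ |\E_\mu\cT f(\tilde X_{1:m})-\E f(\mu+Z/\sqrt M)|\le\alpha/8$.
\end{itemize}
\end{lemma}

To limit the influence of one observation, we swap it with a point from a pool of reference observations and clip the resulting change of the statistic. The two values form an exchangeable pair, so clipping creates no bias. An outlier can still act through the pool, but with a quarter of the weight. The pool is protected in turn by a pool of half its size, and so on. Pool sizes and clipping levels both decay geometrically, so their sums are bounded independently of $J$.

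The vanishing of odd functions of an exchangeable difference is Stein's device \cite{Ste}. Unbiased clipping around an independent symmetric center is used for scalar means in \cite{KMRSSU}.

\begin{lemma}[Acceptance Regions for All Subsamples]\label{lem:regions}
Let $u\ge u_k$. There are $p\in[m/8,m]$ and a map $B\mapsto G(B)$, from Borel subsets of $\R^n$ to Borel subsets of $(\R^n)^m$, such that:
\begin{itemize}
\item[(i)] disjoint sets have disjoint images;
\item[(ii)] if $\cN(\mu,I_n/p)(B^c)\le2e^{-C_0u}$, then with probability at least $1-e^{-u}$ under $\mu$, every subsample lies in $G(B)$.
\end{itemize}
\end{lemma}

\begin{theorem}[Upper Bound at a Given Confidence]\label{thm:upper}
Let $u\ge u_k$. There are an estimator $\hat\mu$ and Borel sets $G_\mu\subseteq(\R^n)^m$, $\mu\in K$, with the following property. Under $\mu$, the event $\mathcal E_\mu$ that every subsample lies in $G_\mu$ has probability at least $1-e^{-u}$. On this event $\|\hat\mu-\mu\|\lesssim\cR(m,u)$ for every corruption of at most $k$ points.
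\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:quant}. One application of Lepski's method \cite{Lep} then yields both the bound in expectation and adaptation to $k$.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} reduces the corrupted problem to a classical problem with a single observation. It does not express $\cR$ through an entropy equation. As the cone shows, anisotropic star-shaped problems include the estimation of nonlinear functionals, and we do not know a geometric formula that covers all of them.

Three other questions remain. We adapt to $k$ and to $\sigma$ separately, but not jointly. Theorem \ref{thm:scale} excludes $N=2k+1$, where a subsample has no residual from which to estimate $\sigma$. Finally, the estimators are not computationally efficient.

\appendix

\section{Useful Properties}\label{app:prop}

Replacing $X$, $K$ and $\|\cdot\|$ by $\Sigma^{-1/2}X$, $\Sigma^{-1/2}K$ and $\|\Sigma^{1/2}\cdot\|$ changes none of $\fM,\fQ,\cR,\omega_K$. Outside the examples we therefore take $\Sigma=I_n$ and write $P_\mu=\cN(\mu,I_n)$. We also assume that $K$ has more than one point, as otherwise all claims are trivial.

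We use three standard Gaussian facts.
\begin{itemize}
\item[(G1)] If $F$ is $L$-Lipschitz and $t\ge0$, then $\operatorname{Var}F(Z)\le L^2$,
\[
 \Pp(F(Z)-\E F(Z)\ge t)\le e^{-t^2/(2L^2)},\qquad \Pp(F(Z)-\operatorname{med}F(Z)>t)\le\Phi(-t/L).
\]
These are the Poincar\'e, concentration and isoperimetric inequalities \cite{BLM}.
\item[(G2)] Let $g(y)=\E\phi(y+Z/\sqrt p)$ with $\phi:\R^n\to[0,1]$ Borel. Then $g\equiv0$, or $g\equiv1$, or $\Phi^{-1}\circ g$ is $\sqrt p$-Lipschitz. This consequence of the Neyman--Pearson lemma underlies randomized smoothing \cite{CRK}.
\item[(G3)] For $t\ge0$, $\frac13e^{-t^2}\le\Phi(-t)\le e^{-t^2/2}$. For the first inequality, use $(t+y)^2\le2t^2+2y^2$ in the tail integral.
\end{itemize}
Considering $\eps\ge1/4$ and $\eps<1/4$ separately also gives
\begin{equation}\label{eq:count}
 \max_{j\le m}\log\binom Nj\le m\log\frac{eN}m\le16u_k+2m.
\end{equation}

\begin{lemma}[Scaling]\label{lem:scale}
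The function $\cR$ is nonincreasing in $p$ and nondecreasing in $u$. Furthermore:
\begin{itemize}
\item[(i)] $\cR(p',u)\le\sqrt{p/p'}\,\cR(p,u)$ for $p'\le p$, and $\omega_K(at)\le a\,\omega_K(t)$ for $a\ge1$;
\item[(ii)] $\cR(p,u')\lesssim\sqrt{u'/u}\,\cR(p,u)$ for $u'\ge u\ge1$;
\item[(iii)] $0<\omega_K(\sqrt{u/p})\le2\cR(p,u)$ for $u\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Monotonicity in $u$ is clear, and monotonicity in $p$ follows by adding noise.

(i) Translate so that $x^*=0$, and let $\lambda=\sqrt{p'/p}$. If $Y\sim\cN(\mu,I_n/p')$, then $\lambda Y\sim\cN(\lambda\mu,I_n/p)$ and $\lambda\mu\in K$. Use the estimator $\check\mu(\lambda Y)/\lambda$. For the modulus, multiply a pair of points by $1/a$.

(ii) This is the median trick. Take $r>\cR(p,u)$ and $\delta=e^{-u}$. An observation with covariance $I_n/(Lp)$ yields, by sufficiency, $L$ independent estimates, each within $r$ of $\mu$ with probability at least $1-\delta$. Output one that is within $2r$ of more than half of them, if there is one. The error is at most $3r$ unless at least half of the estimates fail. By Chernoff's bound this has probability at most $(4\delta(1-\delta))^{L/2}\le e^{-cLu}$. Choose $L=\lceil u'/(cu)\rceil$ and apply (i).

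(iii) The modulus is positive because $K$ contains a segment. If $|\mu-\nu|\le\sqrt{u/p}$, every test between $\mu$ and $\nu$ has an error probability at least $\Phi(-\sqrt u/2)$. By (G3) this exceeds $e^{-u}$. An estimator with accuracy $r<\|\mu-\nu\|/2$ at confidence $1-e^{-u}$ would give a better test.
\end{proof}

\section{Proof of Proposition \ref{prop:two} and the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:two}]
We first show, for $u\ge2$, that
\begin{equation}\label{eq:convex}
 \cR(3p,u)\le3\cR(p,2)+\omega_{\conv K}(t),\qquad t:=8\sqrt{u/p}.
\end{equation}
By sufficiency we may use independent $Y\sim\cN(\mu,I_n/(2p))$ and $Y'\sim\cN(\mu,I_n/p)$. Take $r>\cR(p,2)$ and a corresponding estimator $\check\mu$. Form $L=\lceil6ue^{4u}\rceil\le e^{6u}$ candidates $\nu_j=\check\mu(Y+Z_j/\sqrt{2p})$, independent given $Y$.

Let $g(Y)$ be the conditional probability that $\|\nu_1-\mu\|\le r$. Since $\E g(Y)\ge1-e^{-2}$, the median of $g(Y)$ is at least $1/2$. By (G1)--(G3), $g(Y)\ge\Phi(-2\sqrt u)\ge e^{-4u}/3$ with probability at least $1-e^{-2u}$. So with probability at least $1-2e^{-2u}$ some candidate is within $r$ of $\mu$. Let $\nu_*$ be the first such candidate.

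Now run a Le Cam--Birg\'e tournament on $Y'$. Put $D_j=\{x\in\conv K:\|x-\nu_j\|\le r\}$, and discard candidates with $D_j$ empty. Match $i$ against $j$ if $\|\nu_i-\nu_j\|>2r+\omega_{\conv K}(t)$. In that case $D_i$ and $D_j$ are convex and at Euclidean distance at least $t$. A halfspace test between them therefore has error probabilities at most $\Phi(-t\sqrt p/2)\le e^{-8u}$.

Output a candidate that loses no match, if there is one. With conditional probability at least $1-e^{-2u}$, $\nu_*$ wins all its matches. The output then exists and was not matched with $\nu_*$. As $3e^{-2u}\le e^{-u}$, this proves \eqref{eq:convex}.

Lemma \ref{lem:scale} and \eqref{eq:convex} give $\cR(m,u_k)\asymp\cR(m,2)\vee\omega_K(\tau)$, with constants depending on $\kappa$. Apply Theorem \ref{thm:main} to $(N,k)$, and to $(m,0)$ to get $\fM_0(m)\asymp\cR^2(m,2)$.
\end{proof}

\paragraph{Convex examples} Both follow from \eqref{eq:two}. On $\R^n$ the sample mean is minimax, by Anderson's lemma, and the modulus is immediate. On the ellipsoid the clean rate is classical \cite{Cav}. H\"older's inequality
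\[
 |h|^2\le\Big(\sum_ii^{-2\gamma}h_i^2\Big)^{\frac\beta{\beta+\gamma}}\Big(\sum_ii^{2\beta}h_i^2\Big)^{\frac\gamma{\beta+\gamma}}
\]
and boundedness give $\omega_K^2(t)\lesssim(t\wedge1)^{2\beta/(\beta+\gamma)}$. The pair $0$ and $i^{-\beta}e_i$, with $i=\lceil t^{-1/(\beta+\gamma)}\rceil$, gives the reverse bound.

\paragraph{The cone} We have $\omega_K^2(t)\le(1+D)t^2$. Comparing $\theta=0$ with $|\theta|=t/\sqrt2$ gives $\omega_K^2(t)\ge Dt^2/2$. For \eqref{eq:cone} it remains to show that
\[
 \cR^2(p,u)\asymp D(\sqrt{Du}+u)/p\qquad(u\ge2).
\]

Let $Y=\theta+Z/\sqrt p$ be the first $D$ coordinates, and put $\hat\rho=(|Y|^2-D/p)_+^{1/2}$. By Gaussian and chi-squared tail bounds, with probability at least $1-e^{-u}$ we have $|Y-\theta|^2\lesssim(D+u)/p$ and
\[
 \big|\hat\rho^2-|\theta|^2\big|\le a|\theta|+b,\qquad a=C\sqrt{u/p},\quad b=C(\sqrt{Du}+u)/p.
\]
Then $|\hat\rho-|\theta||\le a+\sqrt b$, so $(Y,\sqrt D\hat\rho)$ attains the upper bound.

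The lower bound $Du/p$ follows from Lemma \ref{lem:scale}(iii). For the other term, let $\rho^2=\sqrt{Du}/(4p)$ and test $\theta=0$ against $\theta$ uniform on $\{\pm\rho/\sqrt D\}^D$. Under the null, the likelihood ratio of the full observation has second moment
\[
 e^{p\rho^2/D}\cosh(p\rho^2/D)^D\le e^{u/4+u/32}\le e^{u/2}.
\]
If a test had both errors at most $e^{-u}$, Cauchy--Schwarz would give $(1-e^{-u})^2\le e^{-u/2}$. This is false for $u\ge2$. Hence $\cR(p,u)\ge\sqrt D\rho/2$.

\section{Proof of Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Put $\gamma=2/\log b$ and induct on $q$. The cases $q=0$ and $P^q(W)=0$ are trivial. Let $W'$ be the projection of $W$ onto the first $q-1$ entries, and let $W_x\subseteq W'$ be its section at last entry $x$. Set
\[
 g(x)=\frac{P^{q-1}(W_x)}{P^{q-1}(W')}\in[0,1],\qquad\bar g=\int g\,dP=\frac{P^q(W)}{P^{q-1}(W')}.
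\]
We have $\mathcal D(W)\le1+\mathcal D(W')$ and $\mathcal D(W)\le\mathcal D(W_{V_{qj}})$ for every $j$. Conditioning on the last block and applying the induction hypothesis gives
\[
 \E e^{\mathcal D(W)}\le e^{(q-1)/12}P^q(W)^{-\gamma}\cdot\Lambda,\qquad
 \Lambda:=\bar g^{\gamma}\,\E\Big[e\wedge\big(\max_jg(V_{qj})\big)^{-\gamma}\Big].
\]
If $\bar g\le b^{-1/2}$, then $\bar g^\gamma\le1/e$ and $\Lambda\le1$. Otherwise $P(g\ge\bar g/2)\ge\bar g/2\ge b^{-1/2}/2$, and so $\Lambda\le2^\gamma+e^{1-\sqrt b/2}$. This is at most $e^{1/12}$ for all large $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $r>\fQ(k,u)$ and a corresponding estimator $\hat\mu$. Let $K_0$ be a countable dense subset of $K$.

\emph{Step 1: safe samples.} For $\nu\in K_0$, let $E_\nu$ be the set of $x$ for which some $x'$ has $d_H(x,x')\le k$ and $\|\hat\mu(x')-\nu\|>r$. This set is the projection of a Borel set. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, $x'$ can be chosen as a universally measurable function of $x\in E_\nu$. That function agrees almost everywhere on $E_\nu$ with a Borel adversary. Hence $P_\nu^N(E_\nu)\le e^{-u}$.

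Choose a compact $A_\nu'\subseteq E_\nu^c$ with $P_\nu^N(A_\nu')\ge1-1.3e^{-u}$. Let $A_\nu$ be the set of $x$ such that $\pi x\in A'_\nu$ for more than half of the permutations $\pi$ of $[N]$. It is compact and permutation-invariant. By Markov's inequality,
\[
 P_\nu^N(A_\nu^c)\le2.6e^{-u}\le e^{1-u}<1/2.
\]
Moreover,
\begin{equation}\label{eq:sep}
 x\in A_\nu,\quad x'\in A_{\nu'},\quad d_H(x,x')\le2k\quad\Longrightarrow\quad\|\nu-\nu'\|\le2r.
\end{equation}
Indeed, some $\pi$ has $\pi x\in A'_\nu$ and $\pi x'\in A'_{\nu'}$, and some sample is within Hamming distance $k$ of both.

\emph{Step 2: clean acceptance regions.} We construct an integer $q\le6b_0m$, a number $v\ge1$ with $v\gtrsim u+m\tau^2$, and closed sets $B_\nu\subseteq(\R^n)^q$ such that
\begin{equation}\label{eq:B}
 P_\nu^q(B_\nu^c)\le e^{-v},\qquad B_\nu\cap B_{\nu'}\ne\varnothing\ \Longrightarrow\ \|\nu-\nu'\|\le2r.
\end{equation}

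Suppose first that $N<6b_0m$. Take $q=N$ and $B_\nu=\{x:d_H(x,A_\nu)\le k\}$. The implication in \eqref{eq:B} follows from \eqref{eq:sep}. The bounded differences inequality, applied to both tails of $d_H(\cdot,A_\nu)$, gives $P_\nu^N(A_\nu)P_\nu^N(B_\nu^c)\le e^{-k^2/N}$. So we can take $v=(u\vee k^2/N)-1$. This suffices because $k^2/N\ge m\tau^2/\log(6eb_0)$.

Suppose now that $N\ge6b_0m$. Take $q=6m$ and $b=\lfloor N/q\rfloor\ge b_0$. Let $B_\nu$ be the set of $y\in(\R^n)^q$ for which some $x\in A_\nu$ has $x_i=y_i$ for at least $4m$ indices $i\le q$. Two witnesses for the same $y$ agree in at least $2m$ positions, so \eqref{eq:sep} gives the implication in \eqref{eq:B}. Projection onto the first $q$ entries shows that $P_\nu^q(B_\nu^c)\le e^{1-u}$.

For a second bound, let $W\subseteq B_\nu^c$ be compact. Split the first $qb$ entries of $\tilde X\sim P_\nu^N$ into $q$ blocks of size $b$. If $\tilde X\in A_\nu$, then $\mathcal D(W)>2m$. Otherwise $4m$ entries of some $y\in W$ would occur in distinct blocks, and a permutation of $\tilde X$ would witness $y\in B_\nu$. Lemma \ref{lem:cover} now gives
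\[
 \tfrac12e^{2m}\le e^{m/2}P_\nu^q(W)^{-2/\log b},
\]
so $P_\nu^q(W)\le b^{-m/4}$. By inner regularity the same bound holds for $B_\nu^c$. So we can take $v=(u-1)\vee\frac m4\log b$. This suffices because $\log b\gtrsim\log(eN/m)\ge\tau^2$.

\emph{Step 3: the clean estimator.} Given $q$ clean points $y$, output the first $\nu\in K_0$ with $y\in B_\nu$, or $0$ if there is none. By \eqref{eq:B}, for $\mu\in K_0$ the error exceeds $2r$ with probability at most $e^{-v}$. Since $\mu\mapsto P_\mu^q$ is continuous in total variation, the same holds for all $\mu\in K$ with any radius larger than $2r$. Thus $\cR(q,v)\le2r$, and Lemma \ref{lem:scale} gives $\cR(m,u+m\tau^2)\lesssim r$.

Finally, Markov's inequality gives $\fM\ge e^{-2}\fQ(k,2)^2$.
\end{proof}

\section{The Clipping Cascade}\label{app:clip}

This appendix proves Lemma \ref{lem:clip}. For $0\le l\le J$, define the pool size, the weight of one point, the weight of the pool and the clipping level by
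\[
 L_l=2^{-l}M,\qquad\lambda_l=4^{-l},\qquad\ell_l=\lambda_lL_l,\qquad t_l=64\cdot2^{-l}.
\]
Since $M\ge4^J$, each $L_l$ is an integer and $L_l\ge2$.

Let $\cW_l$ be the class of functions $W(y,z_{l+1},\dots,z_J)$ of vectors in $\R^n$ that take values in $[-\alpha,\alpha]$, are $\lambda_l$-Lipschitz in $y$, and are $\ell_j$-Lipschitz in each $z_j$. We write $\E_\mu W$ for the expectation with independent $y\sim\cN(\mu,I_n)$ and $z_j\sim\cN(\mu,I_n/L_j)$.

\begin{lemma}[Protecting One Observation]\label{lem:one}
For $0\le l\le J$ there is a map $\cP_l:\cW_l\to\cW_l$ that is odd, order preserving and nonexpansive in the supremum norm, and satisfies
\begin{align}
 |\cP_lW(y,\cdot)-\cP_lW(y',\cdot)|&\le256\cdot2^{-l}+\lambda_J|y-y'|,\label{eq:mod}\\
 |\E_\mu\cP_lW-\E_\mu W|&\le\frac{2^{-l}\alpha}{16M}\qquad\text{for all }\mu\in\R^n.\label{eq:bias}
\end{align}
\end{lemma}

We use nonexpansiveness as follows. Suppose $W$ depends on an extra variable that is held fixed when $\cP_l$ is applied. Then any uniform modulus of continuity in that variable passes to $\cP_lW$.

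\begin{proof}
Let $\cP_J$ be the identity, and argue by downward induction. Fix $l<J$ and $W\in\cW_l$. Write $L=L_{l+1}$, $z=z_{l+1}$ and $\bz=(z_{l+2},\dots,z_J)$.

\emph{Construction.} Regard $z$ as the mean of one point $v$ and of $L-1$ other points with mean $w$. For fixed $(y,w)$, the function
\[
 (v,\bz)\longmapsto W\Big(y,\frac{v+(L-1)w}L,\bz\Big)
\]
belongs to $\cW_{l+1}$. Let $U(y,v,w,\bz)$ be its image under $\cP_{l+1}$. The Lipschitz constants of $U$ in its first three arguments are at most
\begin{equation}\label{eq:Ulip}
 \lambda_l,\qquad\lambda_{l+1},\qquad(L-1)\lambda_{l+1}.
\end{equation}
It is also $\ell_j$-Lipschitz in $z_j$ for $j\ge l+2$. Put
\[
 \rho=\frac{\ell_{l+1}}{\ell_{l+1}+\lambda_l},\qquad\Psi(a,b)=\operatorname{median}(\rho b-t_l,\ a,\ \rho b+t_l).
\]
With $\zeta\sim\cN(0,(1-1/L)I_n)$, $v=z+\zeta$ and $w=z-\zeta/(L-1)$, define
\[
 \cP_lW(y,z,\bz):=\E_\zeta\Psi(a,b),\qquad a=U(y,v,w,\bz),\quad b=U(v,y,w,\bz).
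\]

\emph{Deterministic properties.} The function $\Psi$ is odd and nondecreasing in each argument. Its value lies between $a$ and $\rho b$, and
\[
 |\Psi(a,b)-\Psi(a',b')|\le|a-a'|\vee\rho|b-b'|.
\]
Hence $\cP_l$ is odd, order preserving and nonexpansive. Also $\cP_lW$ takes values in $[-\alpha,\alpha]$, is $\lambda_l$-Lipschitz in $y$, and is $\ell_j$-Lipschitz in $z_j$ for $j\ge l+2$.

A shift of $z$ shifts $v$ and $w$ by the same vector. By \eqref{eq:Ulip}, $a$ is $\ell_{l+1}$-Lipschitz in $z$. The Lipschitz constant of $\rho b$ in $z$ is at most $\rho(\lambda_l+\ell_{l+1})=\ell_{l+1}$. Therefore $\cP_lW\in\cW_l$.

We have $|\Psi(a,b)-\rho b|\le t_l$. The variable $y$ enters $b$ only through the second argument of $U$, where \eqref{eq:mod} holds at level $l+1$. So the left side of \eqref{eq:mod} is at most
\[
 2t_l+128\cdot2^{-l}+\lambda_J|y-y'|=256\cdot2^{-l}+\lambda_J|y-y'|.
\]

\emph{Bias.} Let $y,z,\bz$ be random as in $\E_\mu$, independently of $\zeta$. Computing covariances shows that $v\sim\cN(\mu,I_n)$ and $w\sim\cN(\mu,I_n/(L-1))$ are independent. Also $v+(L-1)w=Lz$. The induction hypothesis, applied conditionally on $(y,w)$, gives
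\begin{equation}\label{eq:b1}
 |\E a-\E_\mu W|\le\frac{2^{-l}\alpha}{32M}.
\end{equation}

Given $(w,\bz)$, the variables $y$ and $v$ are independent with the same law, so $a-b$ is symmetric about zero. By \eqref{eq:Ulip} it is a $2\lambda_l$-Lipschitz function of $(y,v)$. By (G1) and Chebyshev's inequality,
\[
 \Pp(|a-b|>t_l/2)\le\frac{16\lambda_l^2}{t_l^2}=\frac{4^{-l}}{256}.
\]
Let $\psi(x)=\operatorname{sign}(x)(|x|-t_l)_+$. Then $\Psi(a,b)=a-\psi(a-\rho b)$, while $\E\psi(a-b)=0$ by symmetry. The two arguments of $\psi$ differ by at most
\[
 (1-\rho)\alpha\le\frac{\lambda_l\alpha}{\ell_{l+1}}=\frac{8\cdot2^l\alpha}M\le8\cdot2^l4^{-J}\le\frac{t_l}2.
\]
So both values of $\psi$ vanish when $|a-b|\le t_l/2$. Since $\psi$ is $1$-Lipschitz,
\[
 |\E\Psi(a,b)-\E a|\le\frac{8\cdot2^l\alpha}M\cdot\frac{4^{-l}}{256}=\frac{2^{-l}\alpha}{32M}.
\]
Adding \eqref{eq:b1} proves \eqref{eq:bias}.
\end{proof}

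\begin{proof}[Proof of Lemma \ref{lem:clip}]
Since $\sum_lL_l<2M\le m$, we can choose disjoint sets $I_0,\dots,I_J\subseteq[m]$ with $|I_l|=L_l$. Start from the function $(z_0,\dots,z_J)\mapsto f(z_0)$, which is $\ell_j$-Lipschitz in each $z_j$. For $l=0,\dots,J$ in turn, do the following.
\begin{enumerate}
\item Substitute $z_l=L_l^{-1}\sum_{i\in I_l}x_i$. The result is $\lambda_l$-Lipschitz in each $x_i$ with $i\in I_l$.
\item For each $i\in I_l$ in turn, apply $\cP_l$ in the variables $(x_i,z_{l+1},\dots,z_J)$, holding the others fixed.
\end{enumerate}
Each application of $\cP_l$ preserves the range, the Lipschitz constants of the active variables, and all moduli of continuity of the fixed variables. The procedure is therefore well defined. By \eqref{eq:mod}, its output satisfies (ii). Every step is odd and order preserving, which gives (i).

Give the $x_i$ and $z_j$ independent laws $\cN(\mu,I_n)$ and $\cN(\mu,I_n/L_j)$. A substitution leaves the expectation unchanged. By \eqref{eq:bias}, conditionally on the fixed variables, an application of $\cP_l$ changes it by at most $\alpha/(16M)$. There are fewer than $2M$ applications, which gives (iii).

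Finally, average over all permutations of $x_1,\dots,x_m$. This preserves (i)--(iii).
\end{proof}

\section{Minimax Upper Bound}\label{app:upper}

\subsection{Fixed Confidence}

\begin{proof}[Proof of Lemma \ref{lem:regions}]
Put $A=2^{13}$ and $c_1=(16A)^{-4}$.

\emph{Case 1: $u\ge c_1m$.} Take $p=m$ and $G(B)=\{x:m^{-1}\sum_ix_i\in B\}$. Property (i) is clear. By \eqref{eq:count} there are at most $e^{(16+2/c_1)u}$ subsamples. A union bound gives (ii) when $C_0$ is large.

\emph{Case 2: $u<c_1m$.} Let $s=\sqrt{mu}$ and $\alpha=As$. Since $\eps^2\le\tau^2\le u/m<c_1$, we have $N\le2m$ and $k\le2s$. Let $M$ be the power of two in $(m/4,m/2]$, and put $p=M/2$. Let $J\ge1$ be the least integer for which $\lambda:=4^{-J}$ satisfies $\lambda^2\le s/m$. Since $s/m\le(16A)^{-2}$,
\[
 4^J\alpha\le4A\sqrt{ms}\le m/4\le M.
\]
So Lemma \ref{lem:clip} applies.

Let $g_B(y)=\Pp(y+Z/\sqrt M\in B)$, and let $f_B$ be $\sqrt M\,\Phi^{-1}(g_B)$ truncated to $[-\alpha,\alpha]$. By (G2), $f_B$ is $M$-Lipschitz. Define
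\[
 G(B):=\{x:\cT f_B(x)>0\}.
\]
If $B$ and $B'$ are disjoint, then $g_B+g_{B'}\le1$, so $f_B\le-f_{B'}$. Lemma \ref{lem:clip}(i) gives $\cT f_B\le-\cT f_{B'}$, which proves (i).

For (ii), write $H=\cT f_B$ and let $Y\sim\cN(\mu,I_n/M)$. The hypothesis says that $\E[1-g_B(Y)]\le2e^{-C_0u}$. If $f_B(Y)<\alpha$, then by (G3),
\[
 1-g_B(Y)>\Phi(-\alpha/\sqrt M)\ge\tfrac13e^{-4A^2u}.
\]
By Markov's inequality this has probability at most $1/8$ when $C_0$ is large. Thus $\E f_B(Y)\ge3\alpha/4$. With $S_0=[m]$, Lemma \ref{lem:clip}(iii) gives $\E H(\tilde X_{S_0})\ge\alpha/2$. By Lemma \ref{lem:clip}(ii), $H$ is $\sqrt m$-Lipschitz, so (G1) yields
\begin{equation}\label{eq:S0}
 \Pp\big(H(\tilde X_{S_0})\le\alpha/4\big)\le e^{-A^2u/32}.
\end{equation}

Now fix $S\ne S_0$ of size $m$, and let $j=|S\setminus S_0|\le2k\le4s$. Condition on $\tilde X_{S\cap S_0}$. By permutation invariance, $H(\tilde X_{S_0})=\Gamma(V_0)$ and $H(\tilde X_S)=\Gamma(V)$ for a single function $\Gamma$, where $V_0,V$ are independent with law $P_\mu^j$. By Lemma \ref{lem:clip}(ii) and $256j\le\alpha/8$,
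\[
 |\Gamma(v)-\Gamma(v')|\le\alpha/8+\lambda\sqrt j\,|v-v'|.
\]
Hence $\Gamma_-(v):=\inf_{v'}\{\Gamma(v')+\lambda\sqrt j\,|v-v'|\}$ is $\lambda\sqrt j$-Lipschitz and satisfies $\Gamma-\alpha/8\le\Gamma_-\le\Gamma$.

The difference $\Gamma_-(V_0)-\Gamma_-(V)$ is centered and $\lambda\sqrt{2j}$-Lipschitz in $(V_0,V)$. Since $\lambda^2j\le4s^2/m$, (G1) gives
\begin{equation}\label{eq:S}
 \Pp\big(H(\tilde X_{S_0})-H(\tilde X_S)\ge\alpha/4\big)\le\exp\Big(-\frac{(\alpha/8)^2}{4\lambda^2j}\Big)\le e^{-A^2m/1024}.
\end{equation}
There are at most $2^N\le4^m$ sets $S$, and $2\le u\le m$. By \eqref{eq:S0} and \eqref{eq:S}, $H$ is positive on every subsample except with probability at most
\[
 e^{-A^2u/32}+4^me^{-A^2m/1024}\le e^{-u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $p$ from Lemma \ref{lem:regions} and put $r=2\cR(p,C_0u)$. By Lemma \ref{lem:scale}, $0<r\lesssim\cR(m,u)$. Choose a clean estimator $\check\mu$ whose error exceeds $r$ with probability at most $e^{-C_0u}$. For $\nu\in\mathbb Q^n$ let
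\[
 B_\nu=\{y:\Pp(\|\check\mu(y)-\nu\|\le2r)>1/2\},
\]
where the probability is over the randomization of $\check\mu$. Then $B_\nu$ and $B_{\nu'}$ are disjoint whenever $\|\nu-\nu'\|>4r$.

Call $\nu$ \emph{accepted} if there is $I\subseteq[N]$ with $|I|=N-k$ such that $X_S\in G(B_\nu)$ for all $S\subseteq I$ of size $m$. Let $\hat\mu$ be the first accepted point in a fixed enumeration of $\mathbb Q^n$, or $0$ if there is none. Any two such index sets share at least $m$ indices. By Lemma \ref{lem:regions}(i), any two accepted points are therefore within $4r$ of each other.

For $\mu\in K$, fix $\nu\in\mathbb Q^n$ with $\|\nu-\mu\|\le r$, and set $G_\mu=G(B_\nu)$. Markov's inequality gives $\cN(\mu,I_n/p)(B_\nu^c)\le2e^{-C_0u}$. So $\Pp(\mathcal E_\mu)\ge1-e^{-u}$ by Lemma \ref{lem:regions}(ii). On $\mathcal E_\mu$, any $N-k$ unchanged indices show that $\nu$ is accepted. Hence $\|\hat\mu-\mu\|\le5r$.
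\end{proof}

\subsection{Expected Risk and Adaptation to the Contamination Level}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:lower} gives both lower bounds. Theorem \ref{thm:upper}, applied with exponent $u+m\tau^2$, completes \eqref{eq:quant}. It remains to construct one estimator whose risk is $\lesssim Q_k^2$ for every $k$, where
\[
 Q_k:=\fQ(k,2)\asymp\cR(N-2k,u_k).
\]
The sequence $Q_k$ is positive and nondecreasing. For $j\ge0$, put $r_j=2^jQ_0$, and let $k_j$ be the largest $k<N/2$ with $Q_k\le r_j$. We claim that
\begin{equation}\label{eq:level}
 \cR(N-2k_j,\,u_{k_j}+2j)\lesssim r_j.
\end{equation}

Write $k=k_j$, and let $i\le j$ be the least index with $Q_k\le r_i$. Lemma \ref{lem:scale} gives $2^{i-1}\le Q_k/Q_0\lesssim\sqrt{u_kN/m}$. By \eqref{eq:count}, $\log(N/m)\lesssim u_k$, and so $i\lesssim u_k$. Therefore $u_k+2j\lesssim(1+j-i)u_k$. By Lemma \ref{lem:scale}(ii), the left side of \eqref{eq:level} is $\lesssim\sqrt{1+j-i}\,r_i\le r_j$, as claimed.

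By \eqref{eq:level} and Theorem \ref{thm:upper}, there are estimators $\hat\mu_j$ with
\[
 \Pp(\|\hat\mu_j-\mu\|>C_1r_j)\le e^{-2j}
\]
against every adversary with budget at most $k_j$. Let $\hat\jmath$ be the least $j$ such that $\|\hat\mu_i-\hat\mu_{i+1}\|\le3C_1r_i$ for all $i\ge j$, or $0$ if there is none. The estimator is $\hat\mu_{\hat\jmath}$.

Fix the true budget $k$, and let $j_0$ be the least index with $Q_k\le r_{j_0}$. Then $r_{j_0}\le2Q_k$, and $k\le k_j$ for all $j\ge j_0$. Let $T$ be the least $j\ge j_0$ such that $\|\hat\mu_i-\mu\|\le C_1r_i$ for all $i\ge j$. By Borel--Cantelli, $T$ is finite almost surely. Moreover $\hat\jmath\le T$, so
\[
 \|\hat\mu_{\hat\jmath}-\mu\|\le C_1r_T+3C_1\sum_{i<T}r_i\le4C_1r_T.
\]
For $j\ge j_0$ we have $\Pp(T=j+1)\le e^{-2j}$. Hence
\[
 \E r_T^2\le r_{j_0}^2+Q_0^2\sum_{j\ge0}4^{j+1}e^{-2j}\lesssim Q_k^2.\qedhere
\]
\end{proof}

\section{Minimax Upper Bound for Unknown Noise Level}\label{app:scale}

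We prove Theorem \ref{thm:scale}. The covariance is now $\sigma^2I_n$, while $\cR$ and $\omega_K$ still refer to $I_n$. By Theorem \ref{thm:main}, the target risk is $r^2$, where $r:=\cR(m/\sigma^2,u_k)$. All probability bounds below hold for every adversary. The sample median of $N$ numbers is their $\lceil N/2\rceil$-th order statistic.

\paragraph{Step 1: corrupted medians} Let $\xi_1,\dots,\xi_N$ be independent, with $\Pp(\pm\xi_i>t)\le\Phi(-t)$ for all $t\ge0$. Let $\hat\xi$ be their median after at most $k$ corruptions. Then
\begin{equation}\label{eq:med}
 \Pp\big(|\hat\xi|>C\sqrt{u/m}\big)\le e^{-u}\qquad(u\ge u_k).
\end{equation}
Indeed, $\hat\xi>t$ forces at least $N/2-k=m/2$ of the $\xi_i$ to exceed $t$.

If $u\le m/400$, take $t=20\sqrt{u/m}\le1$. Then $\Phi(-t)\le1/2-t/5$ and $\eps\le\sqrt{u/m}$. Hoeffding's inequality bounds the probability by $e^{-2N(t/5-\eps)^2}\le e^{-18u}$. If $u>m/400$, use the union bound $\binom N{\lceil m/2\rceil}e^{-mt^2/4}$ with $t=C\sqrt{u/m}$, together with \eqref{eq:count}. The lower tail is handled in the same way.

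\paragraph{Step 2: a pilot estimator} We use directional medians, as in \cite[Lemma 8.2]{Ham}. Let $\mathcal U$ be a $1/2$-net of the unit sphere with at most $5^n$ points. Let $\bar\mu$ be a Borel choice of minimizer, over the closure $\bar K$, of
\[
 \Delta(\nu)=\max_{v\in\mathcal U}\big|v^\top\nu-\operatorname{med}_iv^\top X_i\big|.
\]
Then $|\bar\mu-\mu|\le4\Delta(\mu)$. Apply \eqref{eq:med} with exponent $u+2n$ in each direction. Using $\omega_{\bar K}(t)\le\omega_K(2t)$ and Lemma \ref{lem:scale}(i),(iii), we get
\begin{equation}\label{eq:pilot}
 \Pp\big(\|\bar\mu-\mu\|>Cr\sqrt{(n+u)/u_k}\big)\le e^{-u}\qquad(u\ge u_k).
\end{equation}

\paragraph{Step 3: estimating $\sigma$} We construct $\hat\sigma$ with
\begin{equation}\label{eq:sig}
 \Pp\big(|\hat\sigma/\sigma-1|>\eta(u)\big)\le e^{-u}\quad(u\ge u_k),\qquad\eta(u):=C_2\sqrt{u/(mn)}.
\end{equation}
Let $\chi_D\asymp\sqrt D$ be the median of $|Z|$ in dimension $D$. By (G1), $|Z|-\chi_D$ satisfies the tail condition of Step 1.

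If $\eps\le1/12$, let $\hat\sigma$ be the median of $|X_{2i}-X_{2i-1}|/(\sqrt2\chi_n)$ over $i\le N':=\lfloor N/2\rfloor$. Here $N'\ge N/3$ and $k\le N'/4$. So \eqref{eq:med}, applied to $(N',k)$, gives \eqref{eq:sig}.

If $\eps>1/12$, let $\bar X_S$ be the mean of $X_S$ and put
\[
 s(X_S)=\frac{\big(\sum_{i\in S}|X_i-\bar X_S|^2\big)^{1/2}}{\chi_{(m-1)n}},\qquad
 \hat\sigma=\min_{|I|=N-k}\ \max_{S\subseteq I,\,|S|=m}s(X_S).
\]
Some $I$ is entirely unchanged, and every $I$ contains $m$ unchanged indices. So $\hat\sigma$ lies between the smallest and largest values of $s$ on clean subsamples. There are at most $(eN/m)^m\le e^{144u_k}$ of these. Since $m-1\ge m/2$, (G1) and a union bound give \eqref{eq:sig}. In both cases $\hat\sigma>0$ almost surely.

Put $c_2=(20C_2)^{-2}$. If $u_k>c_2n$, integrating \eqref{eq:pilot} shows that $\bar\mu$ has risk $\lesssim r^2$, and we are done. Otherwise let $v_j=4^ju_k$, and let $J$ be the largest index with $v_J\le c_2n$. Then $v_J\asymp n$, and $\eta_j:=\eta(v_j)\le1/20$ for $0\le j\le J$.

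\paragraph{Step 4: plugging in} Fix $j\le J$, and round $\hat\sigma$ up to an integer power of $1+\eta_j$. Let $\hat\mu_j$ be the estimator of Theorem \ref{thm:upper} for that noise level and for the exponent $C_3v_j$.

When $|\hat\sigma/\sigma-1|\le\eta_j$, the rounded value is one of at most four deterministic numbers $\sigma'$. For each of them, $x:=\sigma^2/\sigma'^2-1$ satisfies $|x|\le4\eta_j$. In one coordinate, the likelihood ratio of scale $\sigma$ to scale $\sigma'$ has second moment $(1-x^2)^{-1/2}\le e^{x^2}$ under $\sigma'$. By Cauchy--Schwarz, any event $E$ determined by at most $2m$ clean observations satisfies
\[
 \Pp_\sigma(E)\le e^{16C_2^2v_j}\,\Pp_{\sigma'}(E)^{1/2}.
\]
If $\eps\le1/12$, then $N\le2m$, and we apply this to the event $\mathcal E_\mu^c$ for scale $\sigma'$. Otherwise we apply it to each of the at most $e^{144u_k}$ events $\{\tilde X_S\notin G_\mu\}$. In both cases $\Pp_\sigma(\mathcal E_\mu^c)\le e^{-v_j}$ when $C_3$ is large. Summing over the four values, and using \eqref{eq:sig} and Lemma \ref{lem:scale}, we obtain
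\begin{equation}\label{eq:plug}
 \Pp\big(\|\hat\mu_j-\mu\|>C_42^jr\big)\le5e^{-v_j}.
\end{equation}

\paragraph{Step 5: combining the levels} Put $\hat\mu_{J+1}=\bar\mu$ and $\hat r=\cR(m/\hat\sigma^2,u_k)$. Let $\hat\jmath$ be the least $j\le J+1$ such that $\|\hat\mu_i-\hat\mu_{i+1}\|\le6C_42^i\hat r$ for all $j\le i\le J$. The estimator is $\hat\mu_{\hat\jmath}$, which does not use $\sigma$.

Let $\Omega$ be the event that $r/2\le\hat r\le2r$ and $\|\bar\mu-\mu\|\le C_42^{J+1}r$. After enlarging $C_4$ if necessary, \eqref{eq:pilot}, \eqref{eq:sig} and Lemma \ref{lem:scale}(i) give $\Pp(\Omega^c)\le2e^{-v_J}$.

On $\Omega$, let $T$ be the least $j$ such that $\|\hat\mu_i-\mu\|\le C_42^ir$ for all $j\le i\le J+1$. Then $\hat\jmath\le T$, and summing the increments bounds the error by $C2^Tr$. By \eqref{eq:plug}, $\Omega$ contributes at most $Cr^2(1+\sum_j4^je^{-v_j})\lesssim r^2$ to the risk.

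On the whole space, the error is at most $\|\bar\mu-\mu\|+12C_42^J\hat r$, and $\hat r\le(1\vee\hat\sigma/\sigma)r$. By \eqref{eq:pilot} and \eqref{eq:sig}, this bound has fourth moment $\lesssim(2^Jr)^4$. By Cauchy--Schwarz, $\Omega^c$ contributes at most $C4^Jr^2e^{-v_J/2}\lesssim r^2$. This proves Theorem \ref{thm:scale}.\qed

\end{document}
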